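# An elementary proof that CRSC implies relaxed quasinormality and bounded dual augmented Lagrangian subsequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nonlinear programs with continuously differentiable data, Andreani, Haeser, Schuverdt and Secchin showed that the constant rank of the subspace component condition (CRSC) implies relaxed quasinormality. They also showed that the multiplier estimates of the safeguarded augmented Lagrangian method are bounded along any subsequence converging to a feasible point where relaxed quasinormality holds. We give a short, self-contained proof of both statements under the same hypotheses. The rank assumption is handled by minimizing one quadratic penalty function, so that no inverse function theorem, rank theorem or error bound is needed. The known extensions to limit points not assumed feasible and to scaled subproblem tolerances, under the extended form of relaxed quasinormality, follow from the same argument.

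## 1 Introduction

This paper concerns the multiplier estimates computed by the safeguarded augmented Lagrangian method [1, 8] for smooth problems with equality and inequality constraints. When some constraints are redundant, the set of Lagrange multipliers at a solution may be unbounded. It is then not evident that the estimates stay bounded as the iterates approach that solution.

Boundedness was obtained in [2] under the quasinormality condition of Hestenes [10]. That condition is independent of the constant rank of the subspace component condition (CRSC [5]), under which feasible limit points were known to be stationary. Andreani, Haeser, Schuverdt and Secchin [4] covered both by introducing relaxed quasinormality (RQN). Their main result [4, Theorems 2 and 3] is that, for continuously differentiable data and a feasible point $\bar x$,

$$
\text{CRSC at }\bar x\ \Longrightarrow\ \text{RQN at }\bar x\ \Longrightarrow\ \text{bounded estimates along subsequences converging to }\bar x .
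$$

The first implication is the harder one. In [4] it rests on a functional dependence lemma from [6], which comes from the inverse function theorem. A later route goes through the local error bound, which holds under CRSC [5, 12] and is equivalent to RQN when the gradients are locally Lipschitz [3]. For equality constraints, a closely related estimate is derived in [14] from the rank theorem.

Our aim is to prove the result without any of these tools. Given a sequence $x^k\to\bar x$, we replace each $x^k$ by a point that has almost the same values of the relevant constraints and lies as near to $\bar x$ as a quadratic penalty allows. The new points approach $\bar x$ along a combination of the constraint gradients. Linearizing at $\bar x$ therefore gives a nonzero limit, and what remains is a comparison of signs. The use of a penalty in place of the implicit function theorem is familiar from proofs of the multiplier rule; see McShane [13] and [7, 9]. The theorems below are those of [4], and our contribution is the proof.

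Section 2 contains the definitions and the algorithm. The two implications are proved in Section 3, and their extensions in Section 4. Section 5 compares the argument with the earlier ones, and Section 6 concludes.

**Notation** The Euclidean norm is $\|\cdot\|$, the sup-norm is $\|\cdot\|_\infty$, and $z_+$ is the componentwise positive part of $z$. For $c\colon\mathbb R^n\to\mathbb R^r$, the columns of the matrix $\nabla c(x)$ are the gradients of the components of $c$. We write $a_k=o(b_k)$ if $|a_k|\le \delta_k|b_k|$ for some sequence $\delta_k\to0$.

## 2 Preliminaries

Throughout, $f\colon\mathbb R^n\to\mathbb R$, $h\colon\mathbb R^n\to\mathbb R^m$ and $g\colon\mathbb R^n\to\mathbb R^p$ are of class $C^1$, and the problem is

$$
\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0. \tag{P}
$$

For a feasible $\bar x$, let $\mathcal A(\bar x)=\{j\mid g_j(\bar x)=0\}$. Consider the pairs $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ with $\mu_j=0$ for $j\notin\mathcal A(\bar x)$. The corresponding vectors

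$$
\nabla h(\bar x)\lambda+\nabla g(\bar x)\mu
$$

form a cone $\mathcal K(\bar x)$. Such a pair is a *Lagrange multiplier* if its vector is $-\nabla f(\bar x)$, and a *singular multiplier* if its vector is zero. Put

$$
\mathcal A_-=\{j\in\mathcal A(\bar x)\mid-\nabla g_j(\bar x)\in\mathcal K(\bar x)\}.
$$

Equivalently,

$$
j\in\mathcal A_-\iff\mu_j>0\ \text{ for some singular multiplier }(\lambda,\mu). \tag{1}
$$

For "$\Rightarrow$", add $\nabla g_j(\bar x)$ to a representation of $-\nabla g_j(\bar x)$ as an element of $\mathcal K(\bar x)$. For "$\Leftarrow$", divide the vanishing combination by $\mu_j$ and solve for $-\nabla g_j(\bar x)$.

**Definition 1** (CRSC [5])**.** *CRSC holds at a feasible point $\bar x$ if the family $\{\nabla h_i(x)\}_{i=1}^m\cup\{\nabla g_j(x)\}_{j\in\mathcal A_-}$ has the same rank for all $x$ near $\bar x$.*

Given a nonzero $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$, write $I_{\ne}=\{i\mid\lambda_i\ne0\}$ and $J_+=\{j\mid\mu_j>0\}$. Let $w(x)$ be the smallest of the numbers $|h_i(x)|$, $i\in I_{\ne}$, and $g_j(x)_+$, $j\in J_+$.

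**Definition 2** (RQN [4])**.** *RQN holds at a feasible point $\bar x$ if no pair $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ has all of the following properties:*

1. *$\nabla h(\bar x)\lambda+\nabla g(\bar x)\mu=0$;*
2. *$(\lambda,\mu)\neq0$;*
3. *for some sequence $x^k\to\bar x$,*

   *(a) $\lambda_ih_i(x^k)>0$ for $i\in I_{\ne}$ and $g_j(x^k)>0$ for $j\in J_+$, for every $k$;*

   *(b) $|h_i(x^k)|=o(w(x^k))$ for $i\notin I_{\ne}$ and $g_j(x^k)_+=o(w(x^k))$ for $j\notin J_+$.*

The method of [1, 8] works with the augmented Lagrangian

$$
L_{\rho,\bar\lambda,\bar\mu}(x)=f(x)+\frac\rho2\left[\Big\|h(x)+\frac{\bar\lambda}{\rho}\Big\|^2+\Big\|\Big(g(x)+\frac{\bar\mu}{\rho}\Big)_+\Big\|^2\right].
$$

**Algorithm 1** (Safeguarded augmented Lagrangian method)**.** Fix $\tau\in[0,1)$, $\gamma>1$, $\rho_1>0$, a compact box $B\subset\mathbb R^m\times\mathbb R^p_+$, a pair $(\bar\lambda^1,\bar\mu^1)\in B$ and nonnegative tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$ do:

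*Step 1.* Find $x^k$ with $\|\nabla L_{\rho_k,\bar\lambda^k,\bar\mu^k}(x^k)\|_\infty\le\varepsilon_k$.

*Step 2.* Let $V^k=\min\{-g(x^k),\bar\mu^k/\rho_k\}$ and $R_k=\|(h(x^k),V^k)\|_\infty$. If $k=1$ or $R_k\le\tau R_{k-1}$, keep $\rho_{k+1}=\rho_k$. If not, choose $\rho_{k+1}\ge\gamma\rho_k$.

*Step 3.* Pick $(\bar\lambda^{k+1},\bar\mu^{k+1})\in B$.

The dual sequences and their size are

$$
\lambda^k=\bar\lambda^k+\rho_kh(x^k),\qquad\mu^k=[\bar\mu^k+\rho_kg(x^k)]_+,\qquad M_k=\|(1,\lambda^k,\mu^k)\|_\infty. \tag{2}
$$

In these terms, Step 1 reads

$$
\|\nabla f(x^k)+\nabla h(x^k)\lambda^k+\nabla g(x^k)\mu^k\|_\infty\le\varepsilon_k. \tag{3}
$$

The next fact is standard (see, e.g., [11, Theorem 3.4]). We prove it for completeness.

**Proposition 1.** *Run Algorithm 1 with any nonnegative tolerances. Suppose that, along an infinite index set $K$, we have $x^k\to\bar x$, $\varepsilon_k\to0$, and $M_k$ is bounded. Then $\bar x$ is feasible and every limit point of $\{(\lambda^k,\mu^k)\}_{k\in K}$ is a Lagrange multiplier at $\bar x$.*

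*Proof.* By (2), $\rho_k(h(x^k),V^k)=(\lambda^k-\bar\lambda^k,\bar\mu^k-\mu^k)$, which is bounded on $K$. So $R_k\to0$ on $K$ if $\rho_k\to\infty$. Otherwise the test in Step 2 succeeds for all large $k$, and again $R_k\to0$. Now $g_j(x^k)\le-V_j^k$, with equality when $\mu_j^k>0$. Hence $\bar x$ is feasible, and every limit point $(\lambda,\mu)$ has $g_j(\bar x)=0$ whenever $\mu_j>0$. It remains to take limits in (3). $\square$

## 3 Main results

The rank assumption enters only through the following lemma.

**Lemma 1.** *Let $c\colon\mathbb R^n\to\mathbb R^r$ be a $C^1$ function such that $c(\bar x)=0$ and $\nabla c$ has constant rank near $\bar x$. Let $x^k\to\bar x$ with $c(x^k)\ne0$ for all $k$. Then there are $u\in\mathbb R^n$ and numbers $t_k>0$ such that, along a subsequence,*

$$
\frac{c(x^k)}{t_k}\to\nabla c(\bar x)^Tu\neq0 .
$$

*Proof.* We may assume $\bar x=0$. Let $z^k$ be a global minimizer of the coercive function

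$$
\phi_k(z)=\|z\|^2+\frac{\|c(z)-c(x^k)\|^2}{\|c(x^k)\|^2}.
$$

Since $\phi_k(z^k)\le\phi_k(x^k)=\|x^k\|^2\to0$, we have

$$
z^k\to0\qquad\text{and}\qquad\|c(z^k)-c(x^k)\|=o(\|c(x^k)\|). \tag{4}
$$

In particular, for large $k$ we have $0<\|c(x^k)\|\le2\|c(z^k)\|$, so $t_k:=\|z^k\|>0$. Pass to a subsequence along which $z^k/t_k$ converges to a unit vector $u$. By differentiability, $c(z^k)/t_k\to\nabla c(0)^Tu$. Thus $c(x^k)/t_k$ is bounded and, by (4), has the same limit.

It remains to see that this limit is not zero. The equation $\nabla\phi_k(z^k)=0$ expresses $z^k$ as a combination of the columns of $\nabla c(z^k)$. A nonzero minor stays nonzero under small perturbations, so for large $k$

$$
\operatorname{rank}\big[\nabla c(0)\ \ u\big]\le\operatorname{rank}\big[\nabla c(z^k)\ \ z^k/t_k\big]=\operatorname{rank}\nabla c(z^k)=\operatorname{rank}\nabla c(0).
$$

Therefore the unit vector $u$ is a combination of the columns of $\nabla c(0)$, and it cannot be orthogonal to all of them. $\square$

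**Theorem 1** ([4, Theorem 2])**.** *If CRSC holds at a feasible point $\bar x$, then so does RQN.*

*Proof.* Suppose that $(\lambda,\mu)$ and $\{x^k\}$ satisfy items 1–3 of Definition 2. By 3(a), the constraints in $J_+$ are active at $\bar x$. So $(\lambda,\mu)$ is a singular multiplier, and $J_+\subseteq\mathcal A_-$ by (1).

Let $c=(h,(g_j)_{j\in\mathcal A_-})$. Then $c(\bar x)=0$, and $c(x^k)\ne0$ by items 2 and 3(a). By CRSC and Lemma 1, along a subsequence,

$$
c(x^k)/t_k\to(h^*,g^*)=\nabla c(\bar x)^Tu\ne0 .
$$

By (1), every singular multiplier $(\lambda',\mu')$ has $\mu'_j=0$ outside $\mathcal A_-$. Hence

$$
\sum_{i=1}^m\lambda_i'h_i^*+\sum_{j\in\mathcal A_-}\mu_j'g_j^*=u^T\big(\nabla h(\bar x)\lambda'+\nabla g(\bar x)\mu'\big)=0. \tag{5}
$$

First apply (5) to $(\lambda,\mu)$. All terms are nonnegative by 3(a), so $h_i^*=0$ for $i\in I_{\ne}$ and $g_j^*=0$ for $j\in J_+$. Thus $w(x^k)/t_k\to0$. Using 3(b) for the remaining indices, we obtain $h^*=0$ and $g^*\le0$.

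Since $(h^*,g^*)\neq0$, there is $j\in\mathcal A_-$ with $g_j^*<0$. By (1), some singular multiplier has $\mu'_j>0$. For this multiplier the left-hand side of (5) is negative, a contradiction. $\square$

We turn to the dual sequences.

**Theorem 2** ([4, Theorem 3])**.** *Let $\{x^k\}$ be generated by Algorithm 1, and suppose that $\lim_{k\in K}x^k=\bar x$, where $\bar x$ is feasible and satisfies RQN. Then $\{(\lambda^k,\mu^k)\}_{k\in K}$ is bounded, and its limit points are Lagrange multipliers at $\bar x$. In particular, this is so if $\bar x$ is feasible and satisfies CRSC.*

*Proof.* Suppose that $\{M_k\}_{k\in K}$ is unbounded. Pass to a subsequence along which $M_k\to\infty$ and $(\lambda^k,\mu^k)/M_k\to(\lambda,\mu)$. Then $\mu\ge0$ and $\|(\lambda,\mu)\|_\infty=1$, so item 2 of Definition 2 holds. Dividing (3) by $M_k$ and using $\varepsilon_k/M_k\to0$ gives item 1.

By (2), the vectors $(\lambda^k,\mu^k)$ and $\rho_k(h(x^k),g(x^k)_+)$ differ in norm by at most $\|(\bar\lambda^k,\bar\mu^k)\|$, which is bounded. With $s_k=\rho_k/M_k>0$, it follows that

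$$
s_k\big(h(x^k),\,g(x^k)_+\big)\to(\lambda,\mu). \tag{6}
$$

The components of (6) with nonzero limit give 3(a) after finitely many terms are discarded. They also show that $s_kw(x^k)$ has a positive limit. Dividing the components with zero limit by $s_kw(x^k)$ then gives 3(b).

This contradicts RQN, so $\{M_k\}_{k\in K}$ is bounded. The other assertions follow from Proposition 1 and Theorem 1. $\square$

The proof of the main result is now complete. Two examples explain the steps that lead to Theorem 1.

**Example 1** (Why $x^k$ is replaced)**.** Take $c(x)=x_2-x_1^2$, $\bar x=0$ and $x^k=(1/k,0)$. The direction $(1,0)$ is orthogonal to $\nabla c(0)$, so linearizing along $\{x^k\}$ gives the limit zero. The points $(0,-1/k^2)$ have the same values of $c$ but approach the origin along $-\nabla c(0)$. Their norms $t_k=1/k^2$ give $c(x^k)/t_k=-1$. The penalty in Lemma 1 produces points of this kind.

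**Example 2** (Why (5) is used twice)**.** The constraints $g(x)=(x_1^3-x_2,\ x_1^3+x_2,\ -x_1)\le0$ are those of [4, Example 2]. RQN fails at the origin, as $\mu=(1,1,0)$ and $x^k=(1/k,0)$ show. Yet the three gradients have rank two everywhere, and $kg(x^k)\to g^*=(0,0,-1)$. No contradiction arises, because no singular multiplier is positive in the third coordinate. So constant rank of some family containing the support of $(\lambda,\mu)$ is not enough, and both directions of (1) are used.

## 4 Extensions

In [4, Theorems 4 and 5], feasibility of the limit point becomes a conclusion, and the subproblems may be solved to a scaled tolerance. The hypothesis there is the following.

**Definition 3** (Extended-RQN [4])**.** *Extended-RQN holds at an arbitrary point $\bar x\in\mathbb R^n$ if no pair $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ and sequence $x^k\to\bar x$ satisfy items 1, 2 and 3(a) of Definition 2, together with those relations in 3(b) for which $h_i(\bar x)=0$ or $g_j(\bar x)=0$, respectively.*

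Since $M_k\ge1$, the requirement $\varepsilon_k\to0$ implies $\varepsilon_k=o(M_k)$. One statement therefore covers both extensions.

**Theorem 3** ([4, Theorems 4 and 5])**.** *Let $\{x^k\}$ be generated by Algorithm 1, with $\varepsilon_k=o(M_k)$ in place of $\varepsilon_k\to0$. Suppose that $\lim_{k\in K}x^k=\bar x$ and that Extended-RQN holds at $\bar x$. Then $\bar x$ is feasible, $\{(\lambda^k,\mu^k)\}_{k\in K}$ is bounded, and its limit points are Lagrange multipliers at $\bar x$.*

*Proof.* The first two paragraphs of the proof of Theorem 2 do not use feasibility, and they use the tolerances only through $\varepsilon_k/M_k\to0$. If $\{M_k\}_{k\in K}$ were unbounded, they would yield items 1, 2, 3(a) and all of 3(b), contradicting Extended-RQN. So $\{M_k\}_{k\in K}$ is bounded. Then $\varepsilon_k\to0$ on $K$, and Proposition 1 applies. $\square$

## 5 Relationship between this proof and other known proofs

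**The original proof of Theorem 1.** Our comparison and theorem numbers refer to the version of [4] dated January 5, 2024. We have not been able to compare with the proofs in its later revision.

That argument selects a basis among the gradients. It uses [6, Lemma 3.2] to write a combination of the other constraints as a $C^1$ function of the basic ones, expands this function, and estimates the remainder. Lemma 1 takes the place of all these steps, including the inverse function theorem behind the cited lemma. It needs only the existence of a minimizer, the vanishing of the gradient there, and elementary facts about rank.

The inclusion $J_+\subseteq\mathcal A_-$ and the idea of testing signs on a normalized limit of constraint values come from [4]. There the expansion is evaluated at the positive parts of the basic inequality constraints, whereas the functional dependence involves the constraints themselves. Their negative values are not controlled by 3(b) and call for an additional argument (compare Example 2). The last paragraph of our proof of Theorem 1 deals with them.

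**The rank theorem.** The statement of Lemma 1 is not new. By the rank theorem, the local image of $c$ is a manifold whose tangent space at the origin is the range of $\nabla c(\bar x)^T$, and the lemma follows. The proof of [14, Lemma 3.5], for equality constraints, proceeds through this manifold and a graph representation of it. Our proof constructs neither a manifold nor a change of coordinates.

**The error bound.** For locally Lipschitz gradients, Theorem 1 also follows from the equivalence in [3] together with the error bound under CRSC [5, 12]. This moves the work into the error bound theorem. Our argument does not estimate the distance to the feasible set. It also does not use the results of [5] that CRSC persists at nearby feasible points and that the inequalities in $\mathcal A_-$ hold locally as equalities on the feasible set.

**The dual sequences.** Division by $M_k$ is the usual device [2, 4]. The comparison of $(\lambda^k,\mu^k)$ with $\rho_k(h(x^k),g(x^k)_+)$ appears in the proof of [11, Theorem 3.7], which follows [3] and assumes a Polyak–Łojasiewicz inequality. We only observe that the resulting limit (6) already contains the whole of item 3 of Definition 2. This removes the pairwise comparison of constraints and the nested subsequences in [4, Theorem 3]. It also removes the separate analysis of violated constraints in [4, Theorem 4].

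## 6 Conclusions

For $C^1$ data, the main result of [4] reduces to two statements about scaled constraint values. If the dual sequence is unbounded along a convergent primal subsequence, then by (6) the scaled violations accumulate at the coefficients of a nontrivial vanishing combination of the constraint gradients. Under CRSC, Lemma 1 gives the scaled values of the equalities and of the inequalities in $\mathcal A_-$ a nonzero limit that is orthogonal to every singular multiplier. A comparison of signs shows that the two cannot occur together at a feasible point. Each step uses only first-order calculus, compactness and linear algebra.
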